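# Worst-Case Welfare and Speed of Peer-to-Peer Multi-Energy Trading with Convex Costs via Multiway Network Expansion

Claude

*Autonomous unpublished manuscript*

***Abstract*—In peer-to-peer trading, small coalitions of participants re-dispatch among themselves while all balances and operating limits remain satisfied. This paper determines the worst-case performance of such trading on an arbitrary network with $n$ participants and $d$ energy carriers. Costs are convex, possibly nonsmooth, and have range at most $M$. The ratio of participant size to reserve per participant is at most a constant $\sigma\ge4d$. The largest welfare loss at which trading can stop is shown to be $\Theta(Mh)$. Here $h$ is the largest common size of $d+1$ disjoint groups that no permitted coalition meets simultaneously. A weighted version of $h$ determines the convergence time of independent random meetings, up to a logarithmic factor in time and a constant factor in accuracy. For large $n$ and a fixed coalition size limit $k\ge d+1$, a loss of $\varepsilon M$ per participant takes $\Theta(\varepsilon^{-d})$ such meetings per participant under the best meeting distribution. The sparsest network that guarantees it has $\Theta(\varepsilon^{-d}\log(1/\varepsilon))$ coalitions per participant. On that network, an event-triggered rule with bounded gaps between inspections executes only $O(n\log(1/\varepsilon))$ trades. The constants depend on $d$, $\sigma$ and $k$, but not on $n$ or on the curvature of the costs.**

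***Index Terms*—Multi-energy systems, peer-to-peer trading, event-triggered algorithm, hypergraph expansion.**

## I. Introduction

The energy management problem (EMP) of a multi-energy system allocates power, heat and gas among participants with private costs and operating regions. Li, Gao, Gao, Zhang and Zhou [1] expect such systems to have a peer-to-peer structure. They ask for coordination that is fast, asynchronous and economical in events, in both islanded and network-connected modes. Their event-triggered Newton-Raphson algorithm converges asymptotically, but no rate is proved and balance is guaranteed only in the limit. Recent event-triggered and asynchronous algorithms include [2], [3].

A more direct form of peer-to-peer operation lets the peers trade. Every intermediate dispatch is then feasible, and each step improves welfare. Two basic questions arise. Which trading networks lead to an efficient dispatch, and how long does this take?

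For smooth costs without local limits, center-free methods give an answer. Connectivity suffices, and the rate depends on a spectral gap and on curvature [4]–[6]. Doan and Olshevsky [6] leave comparable guarantees with local constraints as an open question. Constraints change the problem, since a participant at a limit need not pass a price signal on. Devices that couple several carriers can also make every bilateral trade useless.

It is classical in exchange theory that the coalition size needed for efficiency is governed by the number of goods [7], [8]. Multilateral trades are likewise needed in congested power networks [9]. In optimization, decomposing a feasible direction into directions with small support yields rates for cycle canceling and working-set methods [10]–[12]. These arguments require all relevant small coalitions to be available. They do not quantify the loss on a general network, or give a number of meetings per participant that stays bounded as the system grows.

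The contributions of this paper are as follows. They concern convex costs under the size and reserve bounds of Assumption 1.

1) For every trading network, the worst welfare loss at which trading stops is determined up to a constant factor by one combinatorial parameter (Theorem 1). The lower bound uses perfectly conditioned quadratic costs, so second-order scaling cannot remove it.

2) For every distribution of independent meetings, the convergence time is bounded above and below by a $(d+1)$-way expansion profile (Theorem 2).

3) An event-triggered rule converges geometrically to the loss level of Theorem 1 under any order of inspections with bounded gaps (Theorem 3).

4) For large systems with bounded coalition size, the optimal numbers of random meetings and of coalitions are found (Corollaries 1 and 2). In both, the exponent of $1/\varepsilon$ is the number of carriers.

The main step is Proposition 1. It bounds the gain of every coalition from below by its gain in an elementary market with $d+1$ complementary inputs. Its proof uses the same-type lemma of Bárány and Valtr [13]. The closest geometric results produce large groups of points whose transversals all enclose a given point [14], [15], and connect such groups with sparse hypergraphs [16]. Here one must also control the size of each trade, its welfare gain, and the share of any single participant.

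## II. System Model and Problem Formulation

### A. Participant Model

There are $d\ge1$ carriers and $n\ge d+1$ participants. Participant $i$ has a net injection $x_i$ in a compact convex set $\Omega_i\subset\mathbb R^d$. Its cost $W_i:\Omega_i\to\mathbb R$ is convex and lower semicontinuous. With total must-run load $D$, the EMP is

$$
\min\ \sum_{i=1}^nW_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nx_i=D,\qquad x_i\in\Omega_i. \tag{1}
$$

For $d=3$, this contains the model (30)–(32) of [1], after changing the sign of load variables. The *gap* $G(x)$ of a feasible dispatch is its cost minus the optimal cost.

*Assumption 1:* There are positive numbers $M,R,r,\sigma$ with $R/r\le\sigma$ such that:

- $\sup W_i-\inf W_i\le M$ and $\operatorname{diam}\Omega_i\le R$ for all $i$;
- $\sum_i\Omega_i$ contains the Euclidean ball with center $D$ and radius $nr$.

Thus $r$ is the reserve per participant. It is a property of the whole system, and individual sets may have empty interior. The assumption implies $\sigma\ge2$ and $G(x)\le nM$.

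### B. Double-Mode Peer-to-Peer Trading

A *coalition* is a set $S$ of participants. Its *gain* at a feasible dispatch $x$ is

$$
v_x(S)=\max\Big\{\sum_{i\in S}\big(W_i(x_i)-W_i(x_i')\big):\ x_i'\in\Omega_i,\ \sum_{i\in S}x_i'=\sum_{i\in S}x_i\Big\}. \tag{2}
$$

When $S$ *trades*, its members move to any maximizer in (2). Feasibility is preserved and $G$ falls by $v_x(S)$. Note that $v_x(C)\le v_x(S)$ whenever $C\subset S$. All processes below start from an arbitrary feasible dispatch.

*Remark 1:* Both modes of [1] have the form (1). In network-connected mode, the main network agent $(W_0,\Omega_0)$ can be treated as one more participant. If it is large, it can instead be divided into $n$ shares by giving participant $i$ the cost

$$
\widetilde W_i(x)=\min\{W_i(u)+W_0(w)/n:\ u+w/n=x,\ u\in\Omega_i,\ w\in\Omega_0\}.
$$

Jensen's inequality shows that the optimal value is unchanged. The bounds $R$ and $M$ increase by only $1/n$ times those of the main network agent. The results below apply afresh after any mode switch that preserves feasibility, with the thresholds in (7) reset.

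## III. Transformation and Distributed Algorithm

### A. Trading Network Topology

A *trading network* $H$ is any family of permitted coalitions. A feasible dispatch is *$H$-stable* if $v_x(S)=0$ for all $S\in H$.

The *hole number* $h(H)$ is the largest integer $m\ge0$ for which there are pairwise disjoint groups $A_0,\dots,A_d$, each of size $m$, such that no coalition in $H$ intersects all of them.

For a probability distribution $\pi$ on coalitions and an integer $1\le m\le n/(d+1)$, define the *expansion profile*

$$
\Lambda(m)=\frac1m\ \min_{A_0,\dots,A_d}\ \mathbb E_{S\sim\pi}\Big[\min_{0\le j\le d}|S\cap A_j|\Big], \tag{3}
$$

where the groups are again disjoint and of size $m$. Neither quantity involves costs or operating regions.

### B. Transformation to Elementary Markets

For a vector $a\in\mathbb R^n$, write $a(S)=\sum_{i\in S}a_i$.

***Proposition 1:*** There is a constant $c=c(d)\in(0,1]$ with the following property. Suppose that Assumption 1 holds and that $x$ is feasible with $G=G(x)>0$. Then there are probability vectors $a^0,\dots,a^d$ on the participants such that

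$$
a^j_i\le\frac{\sigma M}{cG}\quad\text{for all }i,j, \tag{4}
$$

$$
v_x(S)\ge cG\min_{0\le j\le d}a^j(S)\quad\text{for every coalition }S. \tag{5}
$$

By (5), a fixed fraction of the gap can be recovered by assembling $d+1$ complementary inputs. By (4), a large gap forces each input to be held by many participants. The proof is in Appendix B. From now on,

$$K=8(d+1)/c .$$

### C. Main Algorithms and Results

Fix $M$ and $\sigma$. Let $\operatorname{Loss}(H)$ be the supremum of $G(x)$ over all instances satisfying Assumption 1 and all their $H$-stable dispatches. An instance is called *quadratic* if all costs are quadratic with the same Hessian, a positive multiple of the identity.

***Theorem 1:*** For every trading network $H$ and every $\sigma\ge4d$,

$$
\tfrac12M\,h(H)\ \le\ \operatorname{Loss}(H)\ \le\ K\sigma M\,h(H). \tag{6}
$$

The upper bound also holds for $\sigma<4d$. The lower bound is attained by a quadratic instance.

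The lower bound applies to every method whose steps are feasible, strictly improving, and confined to one coalition of $H$. The case $h(H)=0$ is of the classical type discussed in [7], [8].

The first algorithm uses *random meetings*. Coalitions $S_1,S_2,\dots$ are drawn independently from $\pi$ and trade in turn. Independent Poisson clocks attached to the coalitions implement this process. Let $G_t$ be the gap after $t$ meetings, and let $\tau(g)=\min\{t:G_t\le g\}$. The convention $1/0=\infty$ is used.

***Theorem 2:*** Fix $\pi$ and an integer $1\le m\le n/(d+1)$.

(a) Under Assumption 1,

$$
\mathbb E\,\tau(K\sigma Mm)\le K\sum_{s\ge0:\ 2^sm\le n/(d+1)}\frac1{\Lambda(2^sm)}\le\frac{K\log_2(n/m)}{\Lambda(m)}.
$$

(b) There is a quadratic instance satisfying Assumption 1 with $\sigma=4d$, and a feasible start, for which

$$
\mathbb E\,\tau(Mm/4)\ge\frac1{8\Lambda(m)}.
$$

(c) Even without Assumption 1, $\mathbb EG_t\le(1-\Lambda(1))^tG_0$. Some quadratic instance with $G_0>0$ attains equality for all $t$.

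The sum in (a) follows the pattern of average-conductance bounds for Markov chains [17]. Part (c) is a short application of the decomposition technique of [10]–[12].

The second algorithm is *event-triggered*. Suppose that all coalitions in $H$ have at most $k$ members. Each is inspected at least once in every time interval $(t,t+T]$, $t\ge0$. Inspections occur at positive times, are finite in number on bounded intervals, and are processed one at a time in an arbitrary order. Participant $i$ keeps a threshold $Q_i$, and an inspected coalition trades if and only if

$$
v_x(S)\ge\max_{i\in S}Q_i(t),\qquad \dot Q_i=-\vartheta Q_i,\qquad Q_i(0)\in[M,2M]. \tag{7}
$$

Decaying thresholds are standard in event-triggered control [18] and in scaling methods [19]. Proposition 1 makes it possible to count the resulting trades on any network.

***Theorem 3:*** Suppose that Assumption 1 holds, $0<\varepsilon<1$, and

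$$
0<\vartheta T\le\frac1{4K}\max\Big\{\frac1n,\ \frac{\varepsilon}{K\sigma k}\Big\}. \tag{8}
$$

Then rule (7) reaches $G\le\max\{K\sigma Mh(H),\,\varepsilon nM\}$ by time $\vartheta^{-1}\ln(4K/\varepsilon)$. It executes at most $8Kn\lceil\log_2(4K/\varepsilon)\rceil$ trades until this level is first reached.

The proofs of Theorems 1–3 are given in Appendices C–F.

*Remark 2:* The upper bounds in Theorem 2 use only the expected gain of one meeting. A coalition may therefore stop its local solver, for example a Newton-Raphson method, at any feasible point that realizes a fraction $\theta$ of (2). The bounds then hold with $\theta\Lambda$ in place of $\Lambda$.

*Remark 3:* Theorem 3 counts executed trades, not inspections. The constant $K$ supplied by the proof is large. The lower bounds do not apply to price-based algorithms such as that of [1], which relay information through nontrading participants and allow temporary imbalance.

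## IV. Analytical Case Studies

In this section, $d$, $k\ge d+1$ and $\sigma\ge4d$ are fixed, and implied constants may depend on them. The two corollaries hold for all sufficiently small $\varepsilon$ and all $n\ge n_0(\varepsilon,d,k,\sigma)$. They are proved in Appendix G.

### A. Random Meetings in Large Systems

***Corollary 1:*** Under Assumption 1, uniformly random coalitions of size $d+1$ reach $G\le\varepsilon nM$ in $O(n\varepsilon^{-d})$ expected meetings. For every distribution $\pi$ on coalitions of size at most $k$, some instance satisfying Assumption 1 needs $\Omega(n\varepsilon^{-d})$ expected meetings.

The optimal number of meetings per participant is thus of order $\varepsilon^{-1}$ for power alone, $\varepsilon^{-2}$ for power and heat, and $\varepsilon^{-3}$ for power, heat and gas. For comparison, the decomposition argument of Theorem 2(c) gives a bound of order $n^d\log(1/\varepsilon)$ per participant.

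### B. Sparsest Efficient Networks

***Corollary 2:*** Among networks whose coalitions have at most $k$ members, the least number of coalitions that ensures $\operatorname{Loss}(H)\le\varepsilon nM$ is $\Theta(n\varepsilon^{-d}\log(1/\varepsilon))$.

The network constructed in the proof satisfies $K\sigma h(H)\le\varepsilon n$. On it, Theorem 3 reaches $G\le\varepsilon nM$ with $O(n\log(1/\varepsilon))$ trades. With $\vartheta T=\varepsilon/(4K^2\sigma k)$, the time bound is independent of $n$.

### C. Networks Derived from Communication Graphs

If all coalitions have at most $d$ members, then $h(H)=\lfloor n/(d+1)\rfloor$. With two or more carriers, bilateral trading can therefore lose a constant amount per participant, even on a complete graph.

Next, let $H$ consist of the closed neighborhoods of a regular graph. Let $\lambda$ be the second largest singular value of its normalized adjacency matrix $P$. For a group $A$ of size $m\ge1$,

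$$\|P\mathbf 1_A-(m/n)\mathbf 1\|^2\le\lambda^2m .$$

Hence at most $\lambda^2n^2/m$ vertices have no neighbor in $A$. If $m>(d+1)\lambda^2n$, some neighborhood meets any $d+1$ given groups of size $m$. Theorem 1 yields the computable bound

$$\operatorname{Loss}(H)\le(d+1)K\sigma\lambda^2\,nM .$$

## V. Conclusion

For convex costs with bounded range, bounded participant size and a reserve margin, the worst-case performance of peer-to-peer trading in $d$ carriers is governed by $(d+1)$-way expansion. This fixes the order of the terminal loss on every network. It also fixes the optimal numbers of random meetings and coalitions in large systems. Finding the best dependence of the constants on $d$ remains open.

## Appendix

### A. Preliminary Knowledge

Three known facts are used.

*Auerbach's lemma.* Every norm $N$ on $\mathbb R^p$ has a basis $e_1,\dots,e_p$ with $N(e_l)=1$ and $N(\sum_ly_le_l)\ge\max_l|y_l|$.

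*Carathéodory's theorem with a prescribed vertex.* If $q\in\operatorname{conv}(\{o\}\cup X)$ in $\mathbb R^p$, then $q\in\operatorname{conv}(\{o\}\cup X')$ for some $X'\subset X$ with $|X'|\le p$.

*Same-type lemma* [13]. For all $p$ and $L$ there is $\gamma(p,L)\in(0,1]$ with the following property. Consider at most $L$ disjoint nonempty finite sets $X_l\subset\mathbb R^p$ whose union is in general position. There are subsets $Y_l\subset X_l$ with $|Y_l|\ge\gamma|X_l|$ such that the orientation of $p+1$ points, taken in order from distinct sets $Y_l$, depends only on the sets from which they are taken.

In general position, these orientations determine whether a point lies in a given simplex.

***Lemma 1:*** For each $p\ge2$ there is $\beta=\beta(p)\in(0,1]$ with the following property. Let $(\xi_\alpha)$ be a finite family of nonzero vectors spanning $\mathbb R^p$. Put

$$b=\tfrac12\sum_\alpha\xi_\alpha,\qquad N(y)=\sum_\alpha|\langle y,\xi_\alpha\rangle| ,$$

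and suppose that $|\langle y,\xi_\alpha\rangle|\le\eta N(y)$ for all $y$ and $\alpha$. Then there are weights $0<w_\alpha\le p\eta$ and disjoint index sets $B_1,\dots,B_p$, each of total weight at least $\beta$, such that

$$
\frac bp\in\operatorname{conv}\Big\{0,\frac{\xi_{\alpha_1}}{w_{\alpha_1}},\dots,\frac{\xi_{\alpha_p}}{w_{\alpha_p}}\Big\}\quad\text{whenever }\alpha_j\in B_j\text{ for all }j. \tag{9}
$$

*Proof:* Express $y$ in an Auerbach basis of the norm $N$, and express the $\xi_\alpha$ in the dual basis. In these coordinates, set $w_\alpha=\|\xi_\alpha\|_1$ and $\zeta_\alpha=\xi_\alpha/w_\alpha$. Then

$$\sum_\alpha w_\alpha=\sum_lN(e_l)=p,\qquad w_\alpha=\sum_l|\langle e_l,\xi_\alpha\rangle|\le p\eta .$$

Writing $t_+=\max\{t,0\}$, for $\|y\|_\infty=1$ we have

$$
\sum_\alpha w_\alpha\langle y,\zeta_\alpha\rangle_+=\langle y,b\rangle+\tfrac12N(y)\ge\langle y,b\rangle+\tfrac12. \tag{10}
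$$

Partition the $\ell_1$ unit sphere into $L=L(p)$ cells of $\ell_1$ diameter at most $1/(8p)$. The weight of a cell is the sum of $w_\alpha$ over the $\zeta_\alpha$ in it. Call a cell *heavy* if its weight is at least $1/(8L)$.

Choose any representative $\zeta_\alpha$ from each heavy cell, and let $X$ be the set of representatives. Discarding the other cells lowers the left side of (10) by at most $1/8$. Replacing each remaining vector by its representative lowers it by at most another $1/8$. Therefore

$$
\max_{z\in X\cup\{0\}}\langle y,z\rangle\ge\langle y,b/p\rangle+\frac1{4p}\qquad(\|y\|_\infty=1). \tag{11}
$$

By separation, $b/p\in\operatorname{conv}(X\cup\{0\})$. By (11), this remains true if each of these points, including $b/p$, is moved by less than $1/(8p)$ in $\ell_1$ norm.

Let $\omega=\min_\alpha w_\alpha$. Replace each $\zeta_\alpha$ in a heavy cell by $\lceil w_\alpha/\omega\rceil$ labeled copies. This number lies between $w_\alpha/\omega$ and $2w_\alpha/\omega$. Perturb all copies, the point $0$ and the point $b/p$ by less than $\delta<1/(8p)$, so that they are distinct and in general position. Call the last two points $o$ and $q$.

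Apply the same-type lemma to $\{o\}$, $\{q\}$ and the sets of copies belonging to each heavy cell, with $\gamma=\gamma(p,L+2)$. Pick one retained copy from each heavy cell. Then $q$ lies in a simplex formed by $o$ and at most $p$ of these copies. General position forces exactly $p$ copies. By the same-type property, every choice of retained copies from the same $p$ cells gives a simplex containing $q$.

Let $B_j$ consist of the indices with at least one retained copy in the $j$th of these cells. At least $\gamma/(8L\omega)$ copies are retained there. Hence $B_j$ has weight at least $\beta=\gamma/(16L)$.

Finally, let $\delta\to0$. There are finitely many possible selections of cells and labeled copies, so one selection recurs along a subsequence. Passing to the limit in the convex combinations gives (9). ∎

### B. Proof of Proposition 1

Put $p=d+1$. Define the *offer set* of participant $i$ by

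$$
O_i=\{(z,g)\in\mathbb R^d\times\mathbb R:\ x_i+z\in\Omega_i,\ -M\le g\le W_i(x_i)-W_i(x_i+z)\}.
$$

It is convex and contains $0$. Its elements satisfy $\|z\|\le R$ and $|g|\le M$. By (2),

$$
(0,g)\in\sum_{i\in S}O_i\quad\Longrightarrow\quad v_x(S)\ge g. \tag{12}
$$

*Step 1: Selecting offers.* The convex set $O=\sum_iO_i$ contains $0$. An optimal dispatch shows that it contains $(0,G)$. By the reserve condition, it also contains $(u,-nM)$ for all $\|u\|\le nr$. Combine $(0,G)$ with weight $3/4$, $(u,-nM)$ with weight $G/(4nM)\le1/4$, and $0$ with the remaining weight. This gives

$$
(z,G/2)\in O\qquad\text{for all }\|z\|\le\rho:=\frac{rG}{4M}.
$$

Now measure quantities in units of $\rho$ and gains in units of $G/2$. Every offer then has Euclidean norm at most

$$\frac R\rho+\frac{2M}G\le\eta:=\frac{5\sigma M}G .$$

In these units, $O$ contains the $2d$ points $(\pm e_l,1)$, where $e_1,\dots,e_d$ is the standard basis. Write each as a sum of one offer per participant. Let $(\xi_\alpha)$ be the family of all nonzero offers used, counted with multiplicity. Each participant owns at most $2d$ of them, and

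$$b=\tfrac12\sum_\alpha\xi_\alpha=(0,d).$$

For $y=(y_1,\dots,y_d,y_0)$, the triangle inequality gives

$$
N(y)\ge\sum_{l=1}^d\big(|y_0+y_l|+|y_0-y_l|\big)\ge\sum_{l=1}^d\big(|y_0|+|y_l|\big)\ge\|y\|.
$$

Thus the offers span $\mathbb R^p$ and satisfy $|\langle y,\xi_\alpha\rangle|\le\eta N(y)$. Apply Lemma 1, and number its index sets $B_0,\dots,B_d$.

*Step 2: Defining the probability vectors.* Let $B_j(S)$ be the set of indices in $B_j$ owned by members of $S$. Set

$$a_i^j=\frac{w(B_j(\{i\}))}{w(B_j)} .$$

Each $a^j$ is a probability vector, and

$$
a_i^j\le\frac{2dp\eta}{\beta}=\frac{10dp\,\sigma M}{\beta G}. \tag{13}
$$

*Step 3: Constructing a trade.* Fix $S$ and put

$$s=\min_jw(B_j(S))\ge\beta\min_ja^j(S).$$

If $s=0$, then (5) is trivial. Otherwise, draw $\alpha_j\in B_j(S)$ independently, with probabilities proportional to the weights. Averaging the convex combinations in (9) gives numbers $t_\alpha\in[0,1]$ such that

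$$
\frac{s\,b}p=\sum_{j=0}^d\ \sum_{\alpha\in B_j(S)}\frac{s\,t_\alpha}{w(B_j(S))}\,\xi_\alpha .
$$

The sets $B_j$ are disjoint, so each offer appears at most once, with a coefficient in $[0,1]$. Divide by $2d$. The terms owned by participant $i$ then sum to a point of $O_i$, because $O_i$ is convex and contains $0$. The total is $(0,s/(2p))$. Returning to the original units and using (12),

$$
v_x(S)\ge\frac{sG}{4p}\ge\frac{\beta G}{4p}\min_ja^j(S).
$$

Together with (13), this proves (4) and (5) with $c=\beta/(10dp)$. ∎

### C. A Worst-Case Instance

***Lemma 2:*** Let $A_0,\dots,A_d$ be disjoint groups of size $m\ge1$. There is a quadratic instance satisfying Assumption 1 with $\sigma=4d$, and a feasible start with $G_0=Mm/2$, such that every sequence of trades $S_1,S_2,\dots$ satisfies

$$
G_t\ge M\Big(\frac m2-\sum_{l=1}^t\min_j|S_l\cap A_j|\Big). \tag{14}
$$

For $m=1$, the gap falls to zero at the first trade by a coalition containing $\bigcup_jA_j$.

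*Proof:* Let $u_0,\dots,u_d$ be the unit vertex vectors of a regular simplex centered at $0$. Up to scaling, their only linear relation is $\sum_ju_j=0$.

Assign a type $j\in\{0,\dots,d\}$ to every participant, so that members of $A_j$ have type $j$ and each type occurs at least $\lfloor n/(d+1)\rfloor$ times. A participant of type $j$ has $\Omega_i=\{su_j:0\le s\le1\}$, and $s$ is called its level. Participants outside $\bigcup_jA_j$ are called *standby units*. Up to the common factor $M/(d+1)$, define

$$
W_i(su_j)=\begin{cases}-s+s^2/2,&i\in A_j,\\ ds+s^2/2,&i\text{ a standby unit}.\end{cases}
$$

Take $D=0$ and start at $x=0$. The scaled cost ranges are at most $M$, and $R=1$. For a unit vector $y$, the support function of $\sum_j[0,u_j]$ is

$$
\tfrac12\sum_j|\langle y,u_j\rangle|\ge\tfrac12\sum_j\langle y,u_j\rangle^2=\frac{d+1}{2d}.
$$

Since $\lfloor n/(d+1)\rfloor\ge n/(2d+2)$, Assumption 1 holds with $r=1/(4d)$. Setting group members to level $1$ and standby units to level $0$ is feasible and minimizes each cost separately. Hence $G_0=Mm/2$.

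A trade by $S$ changes the total level of every type by the same amount $\delta$. We claim that standby units remain at level $0$. Suppose that this holds before the trade, but a standby unit of type $j$ ends at a positive level. Its unscaled marginal cost then exceeds $d$.

- If $\delta>0$, each other type has a member of $S$ at a positive level. Lower these $d$ members and the standby unit by the same small amount. All marginal costs are at least $-1$, so the total cost decreases.
- If $\delta\le0$, the members of $S\cap A_j$ have lost output in total. One of them is therefore below level $1$ and has negative marginal cost. Shifting a little output from the standby unit to it decreases the cost.

Both cases contradict the optimality of the trade, which proves the claim.

It follows that $\delta\le\min_j|S\cap A_j|$. The scaled cost is at least $-M/(d+1)$ times the sum of all levels, which gives (14). For $m=1$, the dispatch remains $0$ until a coalition containing all $d+1$ group members trades. That coalition reaches the global optimum. ∎

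### D. Proof of Theorem 1

Write $h=h(H)$.

***Lemma 3:*** Suppose that Assumption 1 holds, $G=G(x)>0$ and $G\ge K\sigma Mh$. Then there are more than $G/(K\sigma M)$ pairwise disjoint sets $C$, each contained in a coalition of $H$, with $v_x(C)\ge2G/(Kn)$.

*Proof:* Put $g=G/(K\sigma M)\ge h$. With the vectors of Proposition 1, let

$$U_j=\{i:a_i^j\ge1/(2n)\}.$$

Then $a^j(U_j)\ge1/2$, so (4) gives $|U_j|\ge cG/(2\sigma M)=4(d+1)g$.

Choose disjoint sets $C$ greedily. Each must have at most $d+1$ members, meet every $U_j$, and lie in a coalition of $H$. While at most $g$ sets have been chosen, every $U_j$ has at least $3(d+1)g>0$ unused members. Another set can then be chosen:

- If $h=0$, any $d+1$ participants lie in a common coalition. Take one unused member of each $U_j$.
- If $h\ge1$, each $U_j$ has at least $(d+1)(h+1)$ unused members. Select from them pairwise disjoint groups of size $h+1$. By the definition of $h$, some coalition meets all these groups. Take one of its members from each.

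Thus more than $g$ sets are obtained. By (5), each has gain at least $cG/(2n)\ge2G/(Kn)$. ∎

If $G(x)>K\sigma Mh$, Lemma 3 shows that $x$ is not $H$-stable. This proves the upper bound in (6).

The lower bound is trivial for $h=0$. For $h\ge1$, apply Lemma 2 to groups attaining $h$. Every $S\in H$ misses one of them, so (14) with $t=1$ gives $v_0(S)=0$. The initial dispatch is therefore $H$-stable and has gap $Mh/2$. ∎

### E. Proof of Theorem 2

(a) First, $\Lambda$ is nondecreasing. Given disjoint groups $A_j$ of size $m'\ge m$, choose uniformly random $m$-subsets $A_j'\subset A_j$. For every $S$,

$$
\mathbb E\min_j\frac{|S\cap A_j'|}m\le\min_j\frac{|S\cap A_j|}{m'}.
$$

Averaging over $S$ gives $\Lambda(m)\le\Lambda(m')$.

Now suppose that $G(x)\ge K\sigma Mm$. By (4), every entry of $a^j$ is at most $1/((d+1)m)$. The extreme points of the set of such probability vectors are the uniform distributions on sets of size $(d+1)m$. Hence there are independent random sets $V_j$ of that size with

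$$a^j(S)=\frac{\mathbb E|S\cap V_j|}{(d+1)m}\quad\text{for all }S.$$

Concavity of the minimum gives

$$
\min_ja^j(S)\ge\frac{\mathbb E\min_j|S\cap V_j|}{(d+1)m}.
$$

In every outcome, $V_0,\dots,V_d$ contain pairwise disjoint subsets of size $m$. Averaging over $S\sim\pi$ and using (3) and (5),

$$
\mathbb E_{S\sim\pi}v_x(S)\ge\frac{c\,\Lambda(m)}{d+1}G(x)\ge\frac{2\Lambda(m)}KG(x). \tag{15}
$$

Put $g_s=K\sigma M2^sm$, and consider the meetings that begin with gap in $(g_s,2g_s]$. Their gains total at most $2g_s$. By (15) with $2^sm$ in place of $m$, each has conditional expected gain at least $2g_s\Lambda(2^sm)/K$. Their expected number is therefore at most $K/\Lambda(2^sm)$.

Since $G\le nM$, no such meeting occurs when $2^sm>n/(d+1)$. Summing over the remaining $s$ proves the first inequality. There are at most $\log_2(n/m)$ terms, so monotonicity proves the second.

(b) Apply Lemma 2 to groups attaining the minimum in (3). The sum in (14) has expectation $tm\Lambda(m)$. It must reach $m/4$ for the gap to reach $Mm/4$. Markov's inequality gives

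$$\mathbb P\big(\tau(Mm/4)>t\big)\ge1-4t\Lambda(m).$$

Summing the positive parts over $t\ge0$ proves (b).

(c) Let $x^*$ be optimal and put $z_i=x_i^*-x_i$. The pointed polyhedral cone

$$\Big\{\lambda\in\mathbb R_+^n:\sum_i\lambda_iz_i=0\Big\}$$

contains $\mathbf 1$, and its extreme rays have at most $d+1$ nonzero entries. Write $\mathbf 1=\sum_l\lambda^l$ with each $\lambda^l$ on an extreme ray. Set

$$g_l=\sum_i\lambda_i^l\big(W_i(x_i)-W_i(x_i^*)\big),\qquad\text{so that}\qquad\sum_lg_l=G(x).$$

Given $S$, add those $\lambda^l$ that are supported in $S$ and have $g_l>0$. Their sum $\lambda$ lies in $[0,1]^n$, so $x_i+\lambda_iz_i$ is a feasible re-dispatch of $S$. By convexity, its gain is at least the sum of the selected $g_l$.

Any set of at most $d+1$ participants lies in $S\sim\pi$ with probability at least $\Lambda(1)$. Hence $\mathbb Ev_x(S)\ge\Lambda(1)G(x)$, and iteration gives the bound.

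For equality, use Lemma 2 with $m=1$ and minimizing groups. The gap remains $G_0$ until one coalition contains all of them, and then becomes zero. ∎

### F. Proof of Theorem 3

Let $G(t)$ be the gap after all inspections up to time $t$. Put

$$
q(t)=Me^{-\vartheta t},\qquad F=\max\{K\sigma Mh(H),\varepsilon nM\},\qquad\nu=\max\Big\{1,\frac{\varepsilon n}{K\sigma k}\Big\}.
$$

All thresholds lie in $[q(t),2q(t)]$. Condition (8) reads $\vartheta T\le\nu/(4Kn)$. Since $\nu\le n$, it implies

$$
e^{\vartheta T}\le2,\qquad 2Kn(e^{\vartheta T}-1)\le\nu. \tag{16}
$$

Suppose that $G(t)>\max\{F,Knq(t)\}$. Lemma 3 supplies more than $\varepsilon n/(K\sigma)$ disjoint sets $C$, each with gain at least $2q(t)$.

Each such set has a member that takes part in a trade during $(t,t+T]$. Otherwise its gain would remain unchanged, and the coalition containing it would pass test (7) at its inspection. One trade involves at most $k$ of these sets. Hence at least $\nu$ trades occur, and

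$$
G(t+T)\le G(t)-\nu q(t+T). \tag{17}
$$

We show by induction that $G(t)\le\max\{F,2Knq(t)\}$ at $t=0,T,2T,\dots$. At $t=0$, this follows from $G(0)\le nM$. If $G(t)\le\max\{F,Knq(t)\}$, the next step follows from the monotonicity of $G$ and from $q(t)\le2q(t+T)$. Otherwise, (16) and (17) give

$$
G(t+T)\le\big(2Kne^{\vartheta T}-\nu\big)q(t+T)\le2Knq(t+T).
$$

Consequently $G(t)\le\max\{F,4Knq(t)\}$ for all $t\ge0$. This proves the time bound.

Divide time into consecutive intervals over which $q$ halves. If such an interval starts at $t$ with $G(t)>F$, its trades gain at most $4Knq(t)$ in total and at least $q(t)/2$ each. It thus contains at most $8Kn$ trades. At most $\lceil\log_2(4K/\varepsilon)\rceil$ intervals start with $G(t)>F$. ∎

### G. Proofs of the Corollaries

*Corollary 1.* For uniform coalitions of size $d+1$,

$$\Lambda(m)=m^d\Big/\binom n{d+1}.$$

Take $m=\lfloor\varepsilon n/(K\sigma)\rfloor$ in Theorem 2(a). The sum is geometric and is $O(n^{d+1}/m^d)=O(n\varepsilon^{-d})$.

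For the lower bound, choose the disjoint groups in (3) uniformly at random. Since $\min_j|S\cap A_j|\le\prod_j|S\cap A_j|$, every distribution on coalitions of size at most $k$ satisfies

$$
\Lambda(m)\le\binom k{d+1}m^d\Big/\binom n{d+1}.
$$

Apply Theorem 2(b) with $m=\lceil4\varepsilon n\rceil$. ∎

*Corollary 2.* Put $m=\lfloor\varepsilon n/(K\sigma)\rfloor$ and draw $J$ independent uniform coalitions of size $d+1$. For fixed disjoint groups of size $m$, the probability that no drawn coalition meets all of them is at most $\exp(-J(m/n)^{d+1})$. There are at most $(en/m)^{(d+1)m}$ choices of groups. By the union bound, some outcome has $h(H)<m$ as soon as

$$J>(d+1)\,n\,(n/m)^d\ln(en/m).$$

Theorem 1 gives the upper bound.

Conversely, suppose that $\operatorname{Loss}(H)\le\varepsilon nM$. By Theorem 1, $h(H)\le2\varepsilon n$. Replace each coalition by all its subsets of size $d+1$. This preserves $h(H)$ and multiplies the number of coalitions by at most $\binom k{d+1}$. Let $\Delta_i$ be the number of resulting coalitions that contain $i$, and let $\Delta$ be the average of the $\Delta_i$.

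Place each participant in a random set $U$ independently with probability $q=4d\varepsilon\le1/2$. Let $A_0$ consist of the participants $i\notin U$ that belong to no coalition whose other $d$ members all lie in $U$. Harris's inequality states that decreasing events in a product probability space are positively correlated [20]. It gives

$$\mathbb P(i\in A_0)\ge(1-q)(1-q^d)^{\Delta_i}\ge\tfrac12e^{-2q^d\Delta_i}.$$

By Jensen's inequality, $\mathbb E|A_0|\ge\frac n2e^{-2q^d\Delta}$.

Suppose that $e^{-2q^d\Delta}\ge8\varepsilon$, so that $\mathbb E|A_0|\ge4\varepsilon n$. For large $n$, we have $\mathbb P(|U|<3d\varepsilon n)\le\varepsilon$. Hence some outcome has both $|U|\ge3d\varepsilon n$ and $|A_0|\ge3\varepsilon n$.

Choose $d$ disjoint subsets of $U$ and one subset of $A_0$, all of size $\lfloor3\varepsilon n\rfloor$. No coalition meets all of them, which contradicts $h(H)\le2\varepsilon n$. Therefore

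$$
\Delta>\frac{\ln(1/(8\varepsilon))}{2(4d\varepsilon)^d}.
$$

The modified network has $n\Delta/(d+1)$ coalitions, and the lower bound follows. ∎
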